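# Secondary neighborhoods for the total weighted tardiness problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1\|\sum T_i$, Brucker, Hurink and Werner constructed a strongly connected neighborhood on sequences that are locally optimal under adjacent interchanges. We extend this result to $1\|\sum w_iT_i$.

For agreeable weights we obtain a strongly connected neighborhood on a set of at most $4^n$ local optima that contains a global optimum. A move takes $O(n^2)$ time. For unit weights it takes $O(n\log n)$ time, whereas the earlier construction has the bound $O(n^2)$ and may have factorially many states.

For arbitrary weights we compute a local optimum in $O(n^2\log n)$ time. This yields a strongly connected neighborhood on a set that contains all local optima and whose members admit at most one improving adjacent interchange.

Unless P = NP, a polynomial construction can avoid neither the passage to a subset in the first result nor the exceptional interchange in the second.

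## 1. Introduction

This paper deals with local search for the problem $1\|\sum w_iT_i$ of sequencing $n$ jobs on one machine with minimum total weighted tardiness. The problem is NP-hard even for unit weights [5]. We call a sequence *locally optimal* if no interchange of two adjacent jobs decreases its cost.

A neighborhood on a set $\mathscr S$ of sequences assigns to each $\pi\in\mathscr S$ a set $\mathscr N(\pi)\subseteq\mathscr S$. It is *strongly connected* if every member of $\mathscr S$ can be reached from every other by moves to neighbors. We call it *polynomial* if one member of $\mathscr S$, and the list of all neighbors of any given member, can be computed in polynomial time.

Brucker, Hurink and Werner [3] proposed to search in a *secondary neighborhood*, whose states are themselves local optima. For $1\|\sum T_i$ they use the set $\mathscr S_2$ of local optima that respect a dominance rule and a tie-breaking rule. They prove that a final part of a sequence can be completed to a member of $\mathscr S_2$ in $O(n^2)$ time whenever a completion exists. They deduce that cutting and completing defines a strongly connected neighborhood [3, Theorems 4.1 and 4.2]. A sequel [4] treats parallel machines, late jobs and a class of sequencing problems with precedence constraints.

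The argument in [3] rests on the fact that, at each time, the preference between two adjacent jobs is a linear order. For weighted tardiness this preference was described by Rachamadugu [15] (see also [9]), and Aktürk and Yıldırım [1] based an improvement heuristic on it. However, it can have cycles. We know of no earlier proof that even one local optimum can be found in polynomial time for arbitrary weights.

Following Lawler [11], weights are *agreeable* if $p_i<p_k$ implies $w_i\ge w_k$. Our results are as follows.

- For agreeable weights, both theorems of [3] hold on a set $\mathscr S^*$ of at most $4^n$ local optima that contains an optimal sequence (Theorems 3.1 and 3.2).
- For unit weights, $\mathscr S^*$ is a subset of $\mathscr S_2$ and completion takes $O(n\log n)$ time (Theorem 3.3). The set $\mathscr S_2$ can have $\lceil n/2\rceil!$ members.
- For arbitrary weights, a local optimum can be found in $O(n^2\log n)$ time (Theorem 4.1). There is a polynomial, strongly connected neighborhood on a set that contains all local optima and whose members admit at most one improving adjacent interchange (Theorem 4.2).
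- Suppose P $\ne$ NP. For agreeable weights there is no polynomial, strongly connected neighborhood on the set of *all* local optima (Theorem 5.1). For arbitrary weights there is none on *any* set of local optima that contains an optimal sequence (Theorem 5.2).

The cut-and-complete operators, and the way connectivity follows from completion, are taken from [3]. Section 3 uses exchange arguments of the kind introduced by Emmons [6] and extended to weights in [16, 8]. It also uses Lawler's decomposition at the longest job [11], with position tests like those of Potts and Van Wassenhove [13]. Single-exponential bounds for algorithms based on that decomposition are given in [7]. Excluding a neighborhood through the hardness of finding a second solution goes back to Papadimitriou and Steiglitz [12].

Section 2 fixes the notation. Sections 3 and 4 treat agreeable and arbitrary weights, and Section 5 contains the hardness results.

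## 2. The problem $1\|\sum w_iT_i$

Job $j$ has a positive integer processing time $p_j$, a positive integer weight $w_j$ and an integer due date $d_j$. If it completes at time $C_j$, its cost is
$$f_j(C_j)=w_j(C_j-d_j)^+,\qquad\text{where }x^+=\max\{0,x\}.$$
We write $p(J)=\sum_{j\in J}p_j$. Running times count arithmetic operations and comparisons on numbers of polynomial length.

A *sequence of $(J,s)$* processes the jobs of $J$ without idle time, starting at time $s$. Complete sequences start at time $0$. A segment of a sequence keeps the starting time it has in that sequence. Juxtaposition denotes concatenation.

Put $\lambda_j=d_j-p_j$. Job $j$ is *late at time $s$* if $s>\lambda_j$. If $j$ could start at time $s$ but has to wait for job $i$, its cost grows by
$$g_j(s,i)=w_j\min\{p_i,(s+p_i-\lambda_j)^+\}. \tag{2.1}$$
We say that *$j$ beats $i$ at $s$* if $g_j(s,i)>g_i(s,j)$. Thus a sequence is locally optimal if and only if no job is beaten, at its starting time, by its immediate successor. The next lemma follows directly from (2.1).

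**Lemma 2.1.** *(a) If $j$ is not late at $s+p_i$, then $j$ does not beat $i$ at $s$.*

*(b) If $s\ge\lambda_i$, then $g_i(s,j)=w_ip_j$. If in addition $j$ beats $i$ at $s$, then $w_j/p_j>w_i/p_i$, and $j$ beats $i$ at all later times.*

To see that cycles occur, take three jobs with $(p,w,d)=(2,5,4),\ (2,1,3),\ (3,2,3)$. At time $0$ the second beats the first, the third beats the second, and the first beats the third.

## 3. The problem with agreeable weights

Throughout this section the weights are agreeable. The jobs are numbered so that the triples $(d_j,p_j,-w_j)$ are lexicographically nondecreasing. We write $i\prec k$ if $(p_i,-w_i,i)$ is lexicographically smaller than $(p_k,-w_k,k)$. Then $i\prec k$ implies $p_i\le p_k$ and $w_i\ge w_k$.

### 3.1. Basic properties

Let $i<k$. If $i\prec k$, we write $i\to k$. In this case $k$ never beats $i$, by (2.1). If $k\prec i$, we call $(i,k)$ a *conflict*. A conflict satisfies $d_i<d_k$ and $w_kp_i>w_ip_k$.

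For a conflict $(i,k)$ consider the inequality
$$w_k(t-d_k)^+\le w_i\min\{p_k,(t-d_i)^+\}. \tag{3.1}$$
It holds if and only if $t\le\theta_{ik}$, where
$$\theta_{ik}=d_k+\min\left\{\frac{w_ip_k}{w_k},\ \frac{w_i(d_k-d_i)}{w_k-w_i}\right\}.$$
The second fraction is read as $\infty$ if $w_k=w_i$. In particular,
$$d_k\le\theta_{ik}\le d_k+p_k. \tag{3.2}$$
Since $w_kp_i>w_ip_k$, formula (2.1) shows that
$$k\text{ beats }i\text{ at }s\iff s+p_i+p_k>\theta_{ik}. \tag{3.3}$$

Our search space is obtained by imposing the resulting conditions on all pairs of jobs, whether adjacent or not.

**Definition 3.1.** A sequence is *stable* if all pairs of its jobs satisfy the following conditions.

- (S0) If $i\to k$, then $i$ precedes $k$.
- (S1) If $(i,k)$ is a conflict and $i$ precedes $k$, then $C_i+p_k\le\theta_{ik}$.
- (S2) If $(i,k)$ is a conflict and $k$ precedes $i$, then $C_i>\theta_{ik}$.

The set of complete stable sequences is denoted by $\mathscr S^*$.

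Every segment of a stable sequence is stable. Applying the conditions to adjacent pairs and using (3.3), we see that stable sequences are locally optimal.

**Lemma 3.1.** *For every job set $J$ and integer $s$, some optimal sequence of $(J,s)$ is stable.*

**Proof.** Among the optimal sequences choose one that minimizes
$$\Phi=\sum_{j\in J}2^{\,n(C_j-d_j)-j}.$$

Suppose that (S1) fails, so that $t:=C_i+p_k>\theta_{ik}$. Interchange $i$ and $k$. The jobs between them are not delayed, so the cost changes by at most
$$f_i(C_k)-f_i(t-p_k)-f_k(C_k)+f_k(t-p_i).$$
Since $C_k\ge t>d_k$ and $w_k\ge w_i$, this is at most
$$[f_i(t)-f_i(t-p_k)]-[f_k(t)-f_k(t-p_i)].$$
The last expression is negative by (3.3), which contradicts optimality.

If (S0) fails, interchange $i$ and $k$. The cost does not increase, because $p_i\le p_k$ and $f_i-f_k$ is nondecreasing. If (S2) fails, move $k$ directly behind $i$. The cost does not increase, by (3.1) with $t=C_i$.

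In both of these cases $i<k$, job $k$ now completes at the old time $C_i$, job $i$ completes at least one unit earlier, and no other job is delayed. Hence the new terms of $i$ and $k$ in $\Phi$ are each at most half the old term of $i$. So $\Phi$ decreases, a contradiction. □

Let $h$ be the $\prec$-largest job of a nonempty set $J$. For $X\subseteq J\setminus\{h\}$ put $Y=J\setminus(X\cup\{h\})$ and $C=s+p(X)+p_h$. We call $X$ *admissible* for $(J,s)$ if it contains all jobs $j<h$ of $J$ and
$$\theta_{hj}<C\quad(j\in X,\ j>h),\qquad C+p_k\le\theta_{hk}\quad(k\in Y). \tag{3.4}$$
By (3.2), these conditions imply
$$d_j<C\quad(j\in X,\ j>h),\qquad C\le d_k\quad(k\in Y). \tag{3.5}$$
Thus every job of $X\cup\{h\}$ has a smaller number than every job of $Y$. In particular, the admissible sets form a chain under inclusion.

**Lemma 3.2.** *The stable sequences of $(J,s)$ are exactly the sequences $\alpha h\beta$ in which $\alpha$ is a stable sequence of $(X,s)$ and $\beta$ is a stable sequence of $(Y,C)$, for some admissible $X$. Moreover, $|\mathscr S^*|\le4^n$.*

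**Proof.** Admissibility expresses (S0)–(S2) for the pairs that contain $h$. So every stable sequence has the stated form.

For the converse, it remains to check pairs $a\in X$, $b\in Y$. We have $a<b$, so only (S1) could fail. If $(a,b)$ is a conflict, then
$$C_a+p_b\le C-p_h+p_b\le C\le d_b\le\theta_{ab}.$$

Let $N_r$ be the largest possible number of stable sequences of $r$ jobs, with $N_0=1$. There is at most one admissible set of each size. Hence $N_r\le\sum_{x=0}^{r-1}N_xN_{r-1-x}$, and $N_r$ is at most the $r$th Catalan number, which is at most $4^r$. □

### 3.2. The secondary neighborhood

We define a sequence $F(J,s)$ recursively. For $J=\emptyset$ it is empty. Otherwise an admissible set exists by Lemmas 3.1 and 3.2. Let $X_0$ be the smallest one, let $Y_0$ and $C_0$ be the associated set and time, and put
$$F(J,s)=F(X_0,s)\;h\;F(Y_0,C_0).$$
This sequence is stable by Lemma 3.2.

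The set $X_0$ can be found in $O(|J|)$ time. We test (3.4) for all initial segments of $J$ in the job numbering, using prefix maxima of $\theta_{hj}$ and suffix minima of $\theta_{hk}-p_k$. Thus $F(J,s)$ takes $O(n^2)$ time.

We will show that $F$ completes every final sequence that can be completed at all, although it does not look at that final sequence.

**Lemma 3.3.** *Let $\alpha h\tau$ be stable, where $a\prec h$ for all jobs $a$ of $\alpha$. Let $\beta$ be any stable sequence of the jobs of $\alpha h$ with the same starting time. Then $\beta\tau$ is stable.*

**Proof.** Let $C$ be the completion time of $h$ in $\alpha h\tau$. The jobs of $\tau$ keep their completion times. So we only have to check (S1) for conflicts $(a,b)$ with $a$ in $\beta$ and $b$ in $\tau$.

We have $b\prec a\preceq h$, and $h$ precedes $b$. By (S0), the pair $(h,b)$ is therefore a conflict. By (S1), the time $t=C+p_b$ satisfies
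$$w_b(t-d_b)^+\le w_h\min\{p_b,(t-d_h)^+\}.$$
If $a\le h$, then $d_a\le d_h$. If $a>h$, then (S2) for $\alpha h\tau$ gives $d_a\le\theta_{ha}<C$, and so $t-d_a>p_b$. Since $w_a\ge w_h$, in both cases
$$w_h\min\{p_b,(t-d_h)^+\}\le w_a\min\{p_b,(t-d_a)^+\}.$$
By (3.1) we get $C+p_b\le\theta_{ab}$. Job $a$ completes by time $C$ in $\beta$, so (S1) holds. □

**Lemma 3.4.** *If $\alpha$ is a sequence of $(R,s)$ and $\alpha\sigma$ is stable, then $F(R,s)\,\sigma$ is stable.*

**Proof.** We use induction on $|R|$, the case $R=\emptyset$ being trivial. Write $\alpha=\alpha_1h\alpha_2$, where $h$ is the $\prec$-largest job of $R$. The job set $X$ of $\alpha_1$ is admissible for $(R,s)$, so $X_0\subseteq X$.

The set $X_0$ is also admissible for $(X\cup\{h\},s)$. By Lemma 3.2, the sequence
$$\beta=F(X_0,s)\;h\;F(X\setminus X_0,C_0)$$
is stable. By Lemma 3.3, so is $\beta\alpha_2\sigma$. Its segment behind $h$ is a sequence of $(Y_0,C_0)$ followed by $\sigma$. By induction, $F(Y_0,C_0)\,\sigma$ is stable.

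Now consider two jobs of
$$F(R,s)\,\sigma=F(X_0,s)\;h\;F(Y_0,C_0)\,\sigma.$$
If both belong to $R$, they satisfy Definition 3.1 because $F(R,s)$ is stable. If both stand behind $h$, they do so because $F(Y_0,C_0)\,\sigma$ is stable. Otherwise one belongs to $X_0\cup\{h\}$ and the other to $\sigma$. Then both have the same completion times as in the stable sequence $\beta\alpha_2\sigma$. □

Together these lemmas give the completion theorem.

**Theorem 3.1.** *For agreeable weights, $\mathscr S^*$ consists of at most $4^n$ locally optimal sequences and contains an optimal sequence. Given any list $\sigma$ of distinct jobs, one can in $O(n^2)$ time find a member of $\mathscr S^*$ that ends with $\sigma$, or establish that none exists.*

**Proof.** The first assertion follows from Lemmas 3.1 and 3.2. Let $R$ be the set of jobs outside $\sigma$. By Lemma 3.4 it suffices to compute $F(R,0)\,\sigma$ and to test all pairs for stability. □

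Let $\pi\in\mathscr S^*$, let $j$ be a position, and let $i\in\{\pi_1,\dots,\pi_{j-1}\}$. Put
$$op(i,j)(\pi)=F(\{\pi_1,\dots,\pi_j\}\setminus\{i\},0)\;(i,\pi_{j+1},\dots,\pi_n). \tag{3.6}$$
The neighbors $\mathscr N^*(\pi)$ are those sequences (3.6) that are stable.

**Theorem 3.2.** *For agreeable weights, the neighborhood $\mathscr N^*$ on $\mathscr S^*$ is polynomial and strongly connected. Its diameter is at most $n-1$, and each operator takes $O(n^2)$ time.*

**Proof.** The procedure $F$ provides an initial member, and there are fewer than $n^2$ operators. Let $\pi\ne\pi'$ belong to $\mathscr S^*$, and let $j\ge2$ be the last position in which they differ. By Lemma 3.4 applied to $\pi'$, the sequence $op(\pi'_j,j)(\pi)$ is stable. It agrees with $\pi'$ from position $j$ on. Hence at most $n-1$ such moves lead to $\pi'$. □

### 3.3. The case of unit weights

For unit weights we have $\theta_{ik}=d_k+p_k$. The set $\mathscr S_2$ of [3], defined there for distinct processing times and due dates, is obtained by requiring (S0) for all pairs, but (S1) and (S2) only for adjacent pairs. Hence $\mathscr S^*\subseteq\mathscr S_2$.

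The following example shows that the difference can be large. Let $n=2m-1\ge3$ and $L=4m^2$. Take

- long jobs with $(p,d)=(L-j,\ j)$ for $j=1,\dots,m$;
- short jobs with $(p,d)=(k,\ kL+L/2)$ for $k=1,\dots,m-1$.

Arrange the long jobs in any order, and put the $k$th short job directly behind the $k$th long job in this order. The relation $\to$ holds only between short jobs and is respected. The $k$th long job completes within $m^2$ of $kL$, so all adjacent pairs satisfy (S1) and (S2). Thus $|\mathscr S_2|\ge m!$.

**Theorem 3.3.** *For unit weights, the time bounds in Theorems 3.1 and 3.2 can be reduced to $O(n\log n)$.*

**Proof.** Consider the modified due date rule [2], which is the procedure *localopt*1 of [3]. At time $T$ it schedules the remaining job with the lexicographically smallest pair $(\max\{T+p_j,d_j\},j)$. For $i<k$ it prefers $i$ if and only if $p_i\le p_k$ or $T+p_i\le d_k$.

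This gives (S0) and (S1). If $(i,k)$ is a conflict and $k$ is chosen first, at time $T$, then $C_i\ge T+p_k+p_i>d_k+p_k$. So (S2) holds as well, and the rule produces a stable sequence.

By (3.5), the rule exhausts $X_0\cup\{h\}$ before it chooses a job of $Y_0$. The set of jobs that it places before $h$ is admissible, and therefore equals $X_0$. By induction, the rule produces $F(J,s)$. It runs in $O(n\log n)$ time with one priority queue for the late jobs and one for the others, jobs being transferred in the order of $\lambda_j$.

Stability is equivalent to the following two tests for each job $i$.

1. If some job $k\prec i$ stands behind $i$, the smallest such number $k$ satisfies $k>i$ and $C_i\le d_k$.
2. The maximum of $d_k+p_k$ over the jobs $k>i$ that stand before $i$, if there are any, is less than $C_i$.

Indeed, the first test expresses (S0) and (S1), and given (S0) the second expresses (S2). Each test can be done for all $i$ in one sweep through the sequence, using a balanced search tree that stores subtree minima or maxima. □

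## 4. The problem with arbitrary weights

### 4.1. Computing a local optimum

Because of cycles, there may be no unbeaten job to schedule first. However, a job that completes on time never beats its predecessor. We therefore construct sequences with the following property.

**Definition 4.1.** A sequence of $(U,s)$ is *good* if it is locally optimal and its first job either is not late at $s$ or is beaten at $s$ by no job of $U$. The empty sequence is good.

We describe a recursive procedure $G(U,s)$, with all ties broken by a fixed rule. For $|U|\le1$ it returns the only sequence. To describe and analyze a single call, we shift the time axis so that $s=0$.

Let $h$ be a job of $U$ with minimum ratio $w_h/p_h$. For $j\ne h$ put
$$c_j=\lambda_j-p_h+\frac{w_hp_j}{w_j}\le\lambda_j. \tag{4.1}$$

**Lemma 4.1.** *(a) If $t\ge c_j$, then $h$ does not beat $j$ at $t$.*

*(b) If $\lambda_h\le t\le c_j$, then $j$ does not beat $h$ at $t$.*

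**Proof.** In (a), both $w_jp_h$ and $w_j(t+p_h-\lambda_j)$ are at least $w_hp_j$. Hence $g_j(t,h)\ge w_hp_j\ge g_h(t,j)$. In (b), we have $g_j(t,h)\le w_hp_j=g_h(t,j)$. □

Within the call, number the jobs of $U\setminus\{h\}$ as $1,\dots,m$ in nondecreasing order of $c_j+p_j$. Put $A_j=p_1+\dots+p_{j-1}$. Let $q$ be the largest index with $A_q\ge c_q$, and let $q=0$ if there is none. Put
$$X=\{1,\dots,q\},\qquad Y=\{q+1,\dots,m\},\qquad S=p(X).$$
For $j\in X$ we have $S\ge c_q+p_q\ge c_j+p_j$. Therefore
$$S-p_j\ge c_j\quad(j\in X),\qquad S\le A_j<c_j\le\lambda_j\quad(j\in Y). \tag{4.2}$$

Let $B$ be the set of jobs that beat $h$ at time $0$. By Lemma 2.1(a), they are late at $p_h$. A *candidate* is a job $k\in B$ that is beaten at time $p_h$ by none of the jobs $1,\dots,k-1$.

The procedure uses the first of the following cases that applies.

*Case 1:* $S\ge\lambda_h$. Return $G(X,0)\;h\;G(Y,S+p_h)$.

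*Case 2:* $q\ge1$. Return $G(X,0)\;G(Y\cup\{h\},S)$.

*Case 3:* There is a $k\in U$ such that no job of $U\setminus\{k\}$ is late at $p_k$. Return $k\;G(U\setminus\{k\},p_k)$.

*Case 4:* There is no candidate. Return $h\;G(U\setminus\{h\},p_h)$.

*Case 5:* Otherwise, let $k$ be the candidate with the smallest index. Return $k\;h\;G(U\setminus\{k,h\},p_k+p_h)$.

The correctness proof depends on the following facts about the last case.

**Lemma 4.2.** *In Case 5 we have*

*(a) $p_k\le c_j$ for every $j>k$, and for every $j<k$ with $j\notin B$;*

*(b) $p_k>\lambda_h$.*

**Proof.** Since Cases 1 and 2 do not apply, $q=0$ and $\lambda_h>0$. By (4.2), we have $0\le A_j<c_j\le\lambda_j$ for $j=1,\dots,m$. In particular, no job $j\ge2$ is late at $p_1$. Since Case 3 does not apply, it follows that
$$p_1>\lambda_h. \tag{4.3}$$
For $j>k$ we have $p_k\le A_j<c_j$. This proves the lemma if $k=1$, so assume $k\ge2$.

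The relations $k\in B$ and $A_k<c_k$ give, respectively,
$$w_k(p_h-\lambda_k)>w_h(p_k-\lambda_h),\qquad w_k(A_k+p_h-\lambda_k)<w_hp_k.$$
Subtracting the first inequality from the second yields
$$w_kA_k<w_h\lambda_h. \tag{4.4}$$
Since $A_k\ge p_1>\lambda_h$, we also get $w_k<w_h$.

Let $j<k$ and $j\notin B$. Suppose that $p_k>c_j$, that is,
$$w_j(p_k+p_h-\lambda_j)>w_hp_j. \tag{4.5}$$
We show that $j$ beats $k$ at $p_h$, which is impossible for a candidate. Job $k$ is late at $p_h$, so $g_k(p_h,j)=w_kp_j$.

If $\lambda_j\ge p_h$, then $g_j(p_h,k)$ equals the left side of (4.5). It therefore exceeds $w_hp_j>w_kp_j$.

If $\lambda_j<p_h$, then $j\notin B$ implies $0<w_j(p_h-\lambda_j)\le w_h(p_j-\lambda_h)$. Subtracting this from (4.5) and using (4.4), we obtain
$$g_j(p_h,k)=w_jp_k>w_h\lambda_h>w_kA_k\ge w_kp_j.$$
This proves (a).

Job $1$ is not in $B$, since otherwise it would be a candidate. So (a) gives $p_k\le c_1\le\lambda_1$. Suppose that $p_k\le\lambda_h$. Then (4.3) gives $p_k<p_1\le A_j<\lambda_j$ for all $j\ge2$. Thus no job is late at $p_k$, and Case 3 applies. This contradiction proves (b). □

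**Lemma 4.3.** *The sequence $G(U,s)$ is good.*

**Proof.** All recursive calls are on smaller sets, so by induction they return good sequences. We have to check the adjacent pairs at the junctions and the condition on the first job.

In Case 1, the last job $j$ of $G(X,0)$ starts at $S-p_j\ge c_j$. By Lemma 4.1(a), it is not beaten by $h$. By (4.2) and Lemma 4.1(b), no job of $Y$ beats $h$ at $S$. If $X=\emptyset$, this also proves the condition on the first job.

In Case 2, no job of $Y\cup\{h\}$ is late at $S$. So Lemma 2.1(a) settles the junction.

Suppose that $X\ne\emptyset$ in Case 1 or 2, and that the first job $j$ is late at $0$. By induction, no job of $X$ beats it. Job $h$ does not beat it, by Lemma 2.1(b) and the choice of $h$. No job of $Y$ beats it, since none is late at $p_j\le S$.

In Cases 3–5 no job is late at $0$, so only the junctions remain. In Case 3, Lemma 2.1(a) applies.

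In Case 4, suppose that the successor $j$ of $h$ beats $h$. Then $j\in B$, so $j$ is late at $p_h$. Since the sequence behind $h$ is good, no job of $U\setminus\{h\}$ beats $j$ at $p_h$. Thus $j$ is a candidate, a contradiction.

In Case 5, job $h$ does not beat $k$ at $0$, because $k\in B$. Suppose that the successor $j$ of $h$ beats $h$ at $p_k$. Lemmas 4.2(b) and 4.1(b) give $p_k>c_j$. By Lemma 4.2(a), we then have $j<k$ and $j\in B$.

By the choice of $k$, job $j$ is not a candidate. So some job $i<j$ beats $j$ at $p_h$. Since $j$ is late at $p_h$, Lemma 2.1(b) shows that $i$ also beats $j$ at $p_k+p_h$. But $i$ belongs to $U\setminus\{k,h\}$, and $j$ is the late first job of a good sequence of this set. This is a contradiction. □

**Theorem 4.1.** *For arbitrary positive weights, a locally optimal sequence for $1\|\sum w_iT_i$ can be computed in $O(n^2\log n)$ time.*

**Proof.** By Lemma 4.3 only the running time remains. Each call fixes at least one job or splits its set into two nonempty parts. So there are at most $2n-1$ calls on nonempty sets.

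Sorting takes $O(n\log n)$ time per call. Case 3 is tested in linear time from the two smallest values $\lambda_j$. To find the candidates, put
$$L_j(x)=\frac{w_j}{p_j}\bigl(x-(\lambda_j-p_h)^+\bigr).$$
By (2.1), job $j$ beats a job $k\in B$ at $p_h$ if and only if $L_j(p_k)>w_k$. We insert the lines $L_1,L_2,\dots$ in this order and evaluate their upper envelope at $p_k$ just before inserting $L_k$. This is the dual form of the on-line planar convex hull problem and takes $O(n\log n)$ time per call [14]. □

### 4.2. The neighborhood for arbitrary weights

Let $\mathscr S^+$ be the set of complete sequences $G(R,0)\,\sigma$ in which $\sigma$ is nonempty and locally optimal when started at time $p(R)$.

For $\pi\in\mathscr S^+$, a position $j$ and a job $i\in\{\pi_1,\dots,\pi_j\}$, define $op(i,j)(\pi)$ by (3.6) with $G$ in place of $F$. The operator is applicable if the final segment $(i,\pi_{j+1},\dots,\pi_n)$ is locally optimal. Let $\mathscr N^+$ be the resulting neighborhood.

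**Theorem 4.2.** *For arbitrary positive weights, $\mathscr S^+$ contains all locally optimal sequences, and each of its members admits at most one improving adjacent interchange. The neighborhood $\mathscr N^+$ is polynomial and strongly connected. Its diameter is at most $n$, and each operator takes $O(n^2\log n)$ time.*

**Proof.** The choice $R=\emptyset$ gives all local optima. In $G(R,0)\,\sigma$, only the interchange at the junction can be improving. Theorem 4.1 provides an initial member and the time bound.

To reach $\pi'=G(R,0)\,\sigma$ from any member, apply $op(\pi'_j,j)$ for $j=n,n-1,\dots,|R|+1$. Each of these operators is applicable, since its final segment is a segment of $\sigma$. The last one returns $\pi'$. □

## 5. Complexity results

Theorem 3.2 uses only some of the local optima, and Theorem 4.2 admits sequences that are not locally optimal. We now show that both features are necessary unless P = NP.

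We use the subset sum problem. Given positive integers $a_1,\dots,a_m$ with sum $a$, and an integer $A$ with $0<A<a$, it asks whether some subset has sum $A$. It is NP-complete even for distinct $a_i$, as the reduction from exact cover shows [10].

**Theorem 5.1.** *Unless* P = NP, *there is no polynomial, strongly connected neighborhood on the set of all locally optimal sequences. This holds even if the weights are agreeable, all weights but one are equal, and no two jobs are related by $\to$.*

**Proof.** Assume that the $a_i$ are distinct and, after doubling, that they and $A$ are even. It suffices to decide, for each $q\in\{1,\dots,m\}$, whether exactly $q$ of the numbers have sum $A$. Put
$$K=a+3,\qquad W=3K+1,\qquad D=(6q+7)K+A+1.$$

We create $m+2$ jobs called *items*, each of weight $W$. Their processing times are $3K+1$, $4K$ and $6K+a_i$ for $i=1,\dots,m$. They receive the due dates $1,\dots,m+2$ in order of decreasing length. Their total length $P$ satisfies $P\ge D$. We add two jobs $u$ and $v$ with
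$$(p_u,w_u,d_u)=(P,\ 1,\ 0),\qquad (p_v,w_v,d_v)=(3K,\ W,\ 2P+3K-D).$$
The weights are agreeable. Longer jobs have strictly earlier due dates, so $\to$ is empty.

The items and $u$ are late at all times $s\ge0$. Hence every item beats $u$ and every longer item. In a local optimum, $u$ is therefore last or is followed directly by $v$.

Suppose that $u$ is last. Since $d_v\ge P+3K$, job $v$ is on time in every position before $u$, and so an item directly behind $v$ would beat it. The only possibility is thus the sequence $\pi^0$ consisting of the items in order of increasing length, then $v$, then $u$. It is locally optimal, since interchanging $v$ and $u$ saves $3K$ and costs $WD$.

Every other local optimum has the form $X,u,v,Y$, where the item sets $X$ and $Y$ are each in order of increasing length. In such a sequence $C_v-d_v=D-p(Y)$. Since $W>3K$, job $v$ beats $u$ exactly when $p(Y)<D$. If $p(Y)\ge D$, let $y$ be the shortest item of $Y$. It beats $v$ exactly when $3K>D-p(Y)+p_y$. Hence the sequence is locally optimal if and only if $Y\ne\emptyset$ and
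$$D\le p(Y)\le D+p_y-3K. \tag{5.1}$$

Let $r=\lfloor p(Y)/K\rfloor$. As $a+2<K$, the number $r$ is the sum of the coefficients $3$, $4$, $6$ of the items in $Y$. There are three cases.

- If $p_y=6K+a_i$, then $r\equiv0\pmod 6$, whereas (5.1) requires $6q+7\le r\le6q+11$.
- If $p_y=4K$, then $r\equiv4\pmod 6$, whereas (5.1) requires $6q+7\le r\le6q+8$.
- If $p_y=3K+1$, then (5.1) says that $p(Y)\in\{D,D+1\}$, so $r=6q+7$. This holds exactly when $Y$ contains the item of length $4K$ and $q$ of the items of length $6K+a_i$, whose numbers $a_i$ sum to $A$ or $A+1$. Parity excludes $A+1$.

So a local optimum other than $\pi^0$ exists if and only if the answer is yes. By strong connectivity, this is the case if and only if $\pi^0$ has a neighbor other than itself. □

In the local optima of these instances, every adjacent interchange strictly increases the cost. Hence a tie-breaking rule like that of [3] does not affect the conclusion.

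**Theorem 5.2.** *For arbitrary weights, unless* P = NP, *one cannot assign to every instance a set of locally optimal sequences that contains an optimal sequence and carries a polynomial, strongly connected neighborhood.*

**Proof.** Given a subset sum instance, put $M=2a(2a+3)$ and $K=m(M+a+1)+1$. We use the following jobs.

| job | $p$ | $w$ | $d$ |
|---|---|---|---|
| item $i=1,\dots,m$ | $a_i$ | $(K+i)a_i$ | $0$ |
| $u$ | $M$ | $KM$ | $M+A$ |
| $v$ | $1$ | $4aK$ | $M+A-a$ |

Note that $w_u=(a+\tfrac32)w_v$ and $d_v\ge a+1$.

Every item beats $u$ and every item of smaller index. An item directly behind $v$ beats $v$ if both precede $u$. As in the previous proof, a local optimum therefore has one of two forms. Either it is the sequence $\pi^0=(m,\dots,1,v,u)$, or it has the form $X,u,v,Y$ with item sets $X$ and $Y$.

In the second form put $x=p(X)-A$. The tardiness of $v$ is $a+1+x$, which lies between $1$ and $M$. Interchanging $u$ and $v$ saves $w_v(a+1+x)$ on job $v$. It costs nothing on job $u$ if $x<0$, and it costs $(a+\tfrac32)w_v$ if $x\ge0$. So $v$ beats $u$ unless $x=0$. If the answer is no, $\pi^0$ is thus the only local optimum.

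Now suppose that $p(X)=A$ for some item set $X$, and let $\pi^1$ be a sequence of the form $X,u,v,Y$. In both $\pi^0$ and $\pi^1$ we have $C_u\ge d_u$, so the cost equals
$$K\sum_{j\ne v}p_jC_j-w_ud_u+\sum_{i=1}^m i\,a_iC_i+f_v(C_v).$$
The sum $\sum_{j\ne v}p_jC_j$ is a constant plus the total length of the jobs behind $v$. Up to a common constant, the cost of $\pi^0$ is therefore at least $KM$, and that of $\pi^1$ is at most
$$Ka+ma(M+a+1)+w_v(a+1)=Ka+a(K-1)+KM-2aK<KM.$$
Thus $\pi^0$ is not optimal.

A set as in the theorem consequently equals $\{\pi^0\}$ if and only if the answer is no. This can be tested by computing one member and its neighbors. □

## 6. Concluding remarks

The secondary neighborhood of [3] extends to agreeable weights once the interchange conditions are imposed on all pairs of jobs. For unit weights, the same change reduces the worst-case size of the search space from factorial to single-exponential and allows a faster completion. For arbitrary weights, one improving adjacent interchange per state suffices for a polynomial, strongly connected neighborhood that reaches an optimal sequence. Unless P = NP, it is also necessary.

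Our bounds are worst-case bounds, and we have not tested the neighborhoods computationally. The procedure of Section 4 builds its sequence from scratch. We leave open whether, for arbitrary weights, a local optimum that is no worse than a given sequence can be found in polynomial time.
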